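# A Square-Root Threshold for Read-Restricted Monotone CNF/DNF Dualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo, Mishra, and Pitt showed that for constant $k$, a monotone read-$k$ CNF formula can be converted to DNF, or learned from membership queries, in incremental polynomial time. We ask how fast $k$ may grow with the number $m$ of clauses, where unit clauses are not counted. We prove that every such formula has at least $2^{m/k^2}$ minterms, and we determine the reduced formulas that attain this bound. An algorithmic form of the bound, with a smaller constant in the exponent, gives incremental polynomial time for both problems whenever $k\le m^{1/2-\varepsilon}$, for any fixed $\varepsilon>0$. The exponent $1/2$ is the limit, in two senses. Conversion with $k\le\sqrt{m/\log m}$ is as hard as unrestricted conversion. Under the Satisfiability Hypothesis of Stearns and Hunt, there is no output polynomial algorithm even for $k\le\sqrt m/(\log m)^c$, whatever the constant $c$. If all clauses have at least $r$ variables, for fixed $r$, the threshold exponent becomes $1-1/r$.

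**Keywords:** dualization, monotone CNF/DNF, read-restricted formulas, minimal transversals, lower bounds, incremental algorithms, membership queries

## 1. Introduction

We first state the problems and our results, and then explain their bearing on some neighboring questions. A monotone Boolean function has exactly one reduced CNF formula and exactly one reduced DNF formula. Two tasks concern us.

*Conversion:* From the reduced CNF of a monotone function, compute its reduced DNF.

*Identification:* Compute both formulas for an unknown monotone function $f$, using only an oracle that evaluates $f$.

The answer can be exponentially long, so running time is measured against the combined size $N$ of input and output. Fredman and Khachiyan (1996) gave an $N^{o(\log N)}$ algorithm for the underlying equivalence test, and a recent preprint (arXiv:2612.11633) lowers the exponent to $O(\sqrt{\log N/\log\log N})$. Kobayashi, Kurita, and Wasa (2026) gave evidence, by a reduction from satisfiability, that no polynomial algorithm exists. It is therefore natural to ask where the known tractable cases end.

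A formula is *read-$k$* when no variable has more than $k$ occurrences. Domingo, Mishra, and Pitt (1999) solved both problems in incremental polynomial time for read-$k$ CNF formulas with $k$ constant. Eiter, Gottlob, and Makino (2003) obtained polynomial delay for conversion with constant $k$, and output polynomial time for $k$ logarithmic in the length of the formula. Elbassioni, Hagen, and Rauf (2008) gave an incremental algorithm that is fixed-parameter tractable in $k$. We know of no earlier polynomial bound that allows $k$ to be a fixed power of the number of clauses.

Let $m$ count the clauses with at least two variables. We prove the following.

1. Every monotone read-$k$ CNF formula in reduced form has at least $2^{m/k^2}$ minterms. The bound is attained whenever $k^2$ divides $m$ (Theorem 5).
2. For each fixed $\varepsilon>0$, conversion and identification take incremental polynomial time when $k\le m^{1/2-\varepsilon}$ (Theorem 9).
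3. Conversion with $k\le\sqrt{m/\log m}$ takes output polynomial time if and only if unrestricted conversion does (Theorem 11). Under the Satisfiability Hypothesis, output polynomial time is impossible for $k\le\sqrt m/(\log m)^c$, for every constant $c$ (Theorem 13).

If all clauses have at least $r$ variables, where $r\ge2$ is fixed, the second and third statements hold with the exponent $1-1/r$ in place of $1/2$.

The three statements are closely connected. Below the threshold, the DNF is so large that the CNF is polylogarithmic by comparison, and such unbalanced pairs can be tested quickly. At the threshold there are formulas with many clauses and very few minterms, and these can be used to pad an arbitrary instance.

### *1.1. Motivation*

***Graph-theory applications.*** In the language of hypergraphs, the first statement says that maximum degree $k$ and $m$ edges, each with at least two vertices, force $2^{m/k^2}$ minimal transversals. For graphs, the weaker bound $2^{m/(2k^2)}$ follows from two familiar facts: a greedy procedure finds an induced matching with $m/(2k^2)$ edges, and an induced matching with $j$ edges yields $2^j$ maximal independent sets. Our bound has the exact constant and permits edges of any size.

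***Knowledge representation.*** Domingo et al. use the formula $\bigwedge_{i\le m}(x_i\vee y_i)$ to show that a read-once CNF can require $2^m$ terms, and $2^{m-1}$ occurrences of a variable, in DNF. We show that this behavior is unavoidable. A monotone function with a read-$k$ CNF and a read-$\ell$ DNF has $m\le k^2\log_2(2\ell)$, and this is sharp (Corollary 6).

***Computational learning theory.*** The lower bound of Angluin (1988) for membership queries exhibits one family of hard targets. Our bound applies to each target separately. A learner for read-$(k+1)$ CNF formulas needs at least $2^{m/k^2}$ queries on every read-$k$ target without unit clauses (Corollary 7).

### *1.2. Overview*

Section 2 fixes notation. Section 3 proves the lower bounds on the number of minterms. Section 4 gives the algorithm, and Section 5 shows that its range cannot be substantially enlarged. Two lemmas adapt earlier arguments, one of Fredman and Khachiyan and one of Kobayashi, Kurita, and Wasa. Their proofs are in the appendix.

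## 2. Preliminaries

### *2.1. Formulas and projections*

***Monotone formulas.*** Formulas are monotone and have $n$ variables, except for the satisfiability instances used in Section 5.2. We regard clauses and terms as sets of variables, and an assignment as the set of variables to which it gives the value 1. We write $|C|$ for the number of clauses of a CNF formula $C$, and $|D|$ for the number of terms of a DNF formula $D$. The symbol $\log$ denotes the base-2 logarithm.

A *minterm* of $C$ is a minimal set that meets all its clauses. The minterms make up the reduced DNF, denoted $\mathrm{dnf}(C)$. A CNF formula is *reduced* if its clauses are distinct and none contains another. Its clauses are then the *maxterms* of the function. Every monotone CNF for a function includes all the maxterms, and every monotone DNF includes all the minterms.

A *witness* for a pair $(C,D)$ is an assignment that satisfies $C$ and falsifies $D$.

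***Read bounds.*** In a reduced CNF, the variable of a unit clause occurs in no other clause and belongs to every minterm. Such variables can be found by inspection, or by $n$ membership queries, and then set aside. We therefore consider only clauses with at least two variables.

For an integer $r\ge2$ and a function $\kappa$, let $\mathcal C_r[\kappa(m)]$ be the class of reduced CNF formulas in which every clause has at least $r$ variables and every variable occurs at most $\kappa(m)$ times. Here $m\ge2$ is the number of clauses of the formula.¹

***Projections.*** For disjoint sets $A$ and $B$, the projection $C_{A\leftarrow0,B\leftarrow1}$ is formed by deleting the clauses that meet $B$ and removing the variables of $A$ from the others. We do not reduce the result. Projections of DNF formulas are defined dually.

*Observation 1.* Each minterm of $C_{A\leftarrow0,B\leftarrow1}$ equals $T\setminus B$ for some minterm $T$ of $C$ that is disjoint from $A$.

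Indeed, if $S$ is a minterm of the projection, then $S\cup B$ contains a minterm $T$ of $C$. The set $T\setminus B$ lies in $S$ and satisfies the projection, so it equals $S$.

***Product formulas.*** Take $r$ disjoint sets of $a$ variables each. Let $P(r,a)$ consist of all clauses that contain exactly one variable from each set. This formula is reduced, has $a^r$ clauses, and is read-$a^{r-1}$. Its minterms are just the $r$ sets.

### *2.2. Complexity issues*

For a reduced CNF formula $C$, put $N=n+|C|+|\mathrm{dnf}(C)|$. An algorithm runs in *output polynomial time* if its total time is polynomial in $N$. It runs in *incremental polynomial time* if the time until its next output, or until it halts, is polynomial in $n$, the size of its input, and the number of outputs so far. All our algorithms are deterministic.

One result assumes the *Satisfiability Hypothesis* of Stearns and Hunt (1990). It asserts that there is no $\gamma>0$ for which satisfiability of CNF formulas of length $\lambda$ can be decided in time $O(2^{\lambda^{1-\gamma}})$. We avoid the stronger Exponential Time Hypothesis, of which refutations have been reported (see MIT Hardness Group, 2026).

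### *2.3. Membership queries*

We use a standard connection between learning and finding witnesses (Bioch & Ibaraki, 1995). Let $C'$ be a set of maxterms of $f$, and $D'$ a set of minterms. Then $D'$ implies $f$, and $f$ implies $C'$. If $(C',D')$ has no witness, both formulas represent $f$, so both lists are complete.

Given a witness $S$, ask for $f(S)$. If the answer is 1, then at most $n$ further queries shrink $S$ to a minterm, which is new because $S$ falsifies $D'$. If the answer is 0, then at most $n$ queries enlarge $S$ to a maximal false assignment. Its complement is a maxterm, which is new because $S$ satisfies $C'$.

## 3. The number of minterms

### *3.1. A first bound*

Our first bound handles every minimum clause length, and its proof is an algorithm that we will need in Section 4. Fredman and Khachiyan (1996) find witnesses by applying the union bound to a uniformly random assignment. We use a biased assignment, and we exploit the positive correlation of the clauses (Harris, 1960). Srinivasan (1999) uses positive correlation in a similar way to round covering programs.

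**Lemma 2.** *Let $C$ be a CNF formula, $D$ a DNF formula, and $0<p<1$. If*
$$\prod_{c\in C}\bigl(1-p^{|c|}\bigr)>\sum_{t\in D}(1-p)^{|t|},\tag{1}$$
*then $(C,D)$ has a witness. For rational $p$, one can be found in time polynomial in $n$, $|C|$, $|D|$, and the bit length of $p$.*

**Proof:** Give each variable $x$ a number $p_x\in[0,1]$, and consider
$$\Psi=\prod_{c\in C}\Bigl(1-\prod_{x\in c}p_x\Bigr)-\sum_{t\in D}\prod_{x\in t}(1-p_x).$$
By (1), $\Psi>0$ when every $p_x$ equals $p$. As a function of a single $p_x$, the first part of $\Psi$ is a product of nonnegative, nonincreasing affine functions, so it is convex. The second part is affine. We may therefore move $p_x$ to 0 or to 1 without decreasing $\Psi$.

Do this for each variable in turn, and let $S=\{x:p_x=0\}$. Now $\Psi$ equals $C(S)$ minus the number of terms that $S$ satisfies. Since $\Psi>0$, the set $S$ is a witness. For rational $p$, all the numbers that arise have polynomial bit length. □

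**Lemma 3.** *Let $C$ be read-$k$, with $m\ge1$ clauses of at least $r\ge2$ variables each. Let $C'\subseteq C$ and $D'\subseteq\mathrm{dnf}(C)$. If*
$$0<p\le(2k)^{-1/(r-1)}\qquad\text{and}\qquad |D'|<e^{pm/(2k)},$$
*then (1) holds for $(C',D')$.*

**Proof:** Let $h(u)=-\ln(1-u)$. Since $h$ is convex and $h(0)=0$, we have $h(p^r)\le p^{r-1}h(p)\le h(p)/(2k)$. The left side of (1) is therefore at least $e^{-mh(p)/(2k)}$.

A minterm of $C$ meets all $m$ clauses, so it has at least $m/k$ variables. The right side of (1) is therefore at most $|D'|e^{-mh(p)/k}$. The lemma follows because $h(p)\ge p$. □

**Theorem 4.** *Let $C$ be read-$k$, with $m\ge1$ clauses of at least $r\ge2$ variables each, and put $\sigma=m/k^{r/(r-1)}$. Then $|\mathrm{dnf}(C)|\ge e^{\sigma/4}$. If $k=a^{r-1}$ for an integer $a$, and $a^r$ divides $m$, then some reduced formula with these parameters has exactly $r^\sigma$ minterms.*

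**Proof:** The pair $(C,\mathrm{dnf}(C))$ has no witness. Apply Lemmas 2 and 3 with $p=(2k)^{-1/(r-1)}$, for which $pm/(2k)\ge\sigma/4$. For the example, take the conjunction of $\sigma=m/a^r$ copies of $P(r,a)$ on disjoint variables. □

### *3.2. The exact bound*

For $r=2$, the example in Theorem 4 is exactly optimal. The induction below works with unreduced formulas. This matters, because reducing a projection could remove many clauses.

**Theorem 5.** *Let $C$ be a read-$k$ CNF formula, not necessarily reduced, with $m$ clauses of at least two variables each.*

1. *$C$ has at least $2^{m/k^2}$ minterms.*
2. *If $m\ge1$, some variable belongs to at least $2^{m/k^2-1}$ minterms.*
3. *If $C$ is reduced, equality holds in the first statement exactly when $C$ is a conjunction of copies of $P(2,k)$ on disjoint variables.*

**Proof:** We prove the first two statements by induction on the total length of $C$. If $m=0$, the empty set is the only minterm. So let $m\ge1$.

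Suppose that every clause has at least three variables. Set one of the occurring variables to 0. The result is a shorter read-$k$ formula with $m$ clauses of at least two variables each. By Observation 1 its minterms are minterms of $C$, and both statements follow.

Suppose instead that $\{x,y\}$ is a clause. Let $\Gamma(x)$ be the set of variables $z$ for which $\{x,z\}$ is a clause. Set $x$ to 0 and all of $\Gamma(x)$ to 1. The number $d_x$ of clauses deleted satisfies
$$d_x\le k\,|\Gamma(x)|\le k^2.$$
A surviving clause that contained $x$ had at least three variables, so the induction hypothesis applies to the projection. By Observation 1, at least $2^{(m-d_x)/k^2}$ minterms of $C$ omit $x$. All of them contain $y$, which proves the second statement.

The same argument applies with $x$ and $y$ exchanged, and no minterm omits both variables. Hence
$$|\mathrm{dnf}(C)|\ \ge\ 2^{(m-d_x)/k^2}+2^{(m-d_y)/k^2}\ \ge\ 2^{m/k^2}.\tag{2}$$

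For the third statement, Theorem 4 shows that the stated formulas attain equality. Conversely, let $C$ be reduced and attain equality. Since $C$ is reduced, each occurring variable $x$ belongs to a minterm. If $x$ lay in no two-variable clause, then $C_{x\leftarrow0}$ would satisfy our hypotheses with the same $m$ and fewer minterms, contrary to the first statement.

So (2) applies to every occurring variable $x$, and equality forces $d_x=k^2$. This means that $|\Gamma(x)|=k$ and that no clause contains two members of $\Gamma(x)$. In particular, all occurrences of $x$ are in two-variable clauses. Thus $C$ is the edge set of a $k$-regular graph without triangles.

Equality in (2) also means that no minterm contains both ends of an edge $\{x,y\}$. Let $u\in\Gamma(x)$ and $v\in\Gamma(y)$. These are distinct, as there are no triangles. If they were not adjacent, the set of all variables other than $u$ and $v$ would satisfy $C$, and a minterm inside this set would contain both $x$ and $y$. Therefore every member of $\Gamma(x)$ is adjacent to every member of $\Gamma(y)$. By regularity, these two sets form a component, which is a copy of $P(2,k)$. □

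**Corollary 6.** *If a function has a monotone read-$k$ CNF and a monotone read-$\ell$ DNF, where $k,\ell\ge1$, then at most $k^2\log(2\ell)$ of its maxterms have two or more variables. The bound is attained for every $k$ whenever $\ell$ is a power of two.*

**Proof:** Reduce both formulas, set aside the variables of the unit clauses, and apply the second statement of Theorem 5. For equality, take $\log(2\ell)$ disjoint copies of $P(2,k)$. □

**Corollary 7.** *Suppose that an algorithm identifies every function with a monotone read-$(k+1)$ CNF from membership queries. On each target with a read-$k$ CNF that has $m$ clauses, all of at least two variables, it makes at least $2^{m/k^2}$ queries.*

**Proof:** We use the usual adversary argument. Let $T$ be a minterm of the target. Adding the clause that consists of all variables outside $T$ gives a read-$(k+1)$ formula that differs from the target only at $T$. So the algorithm must query every minterm. □

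## 4. The identification problem

By Section 2.3, identification amounts to finding witnesses. We use two methods. Lemma 2 succeeds as long as few minterms are known. When it stops applying, the known minterms far outnumber the clauses, and a second method becomes efficient.

### *4.1. Unbalanced pairs*

The second method is Algorithm B of Fredman and Khachiyan (1996), analyzed with separate exponents for the two formulas. The advantage of unbalanced pairs has been observed before. Makino (2003) treats formulas with logarithmically many terms, and Elbassioni (2008) obtains improved bounds when the two sizes differ greatly. The appendix proves the form that we need.

**Lemma 8.** *Suppose that every clause of $C$ meets every term of $D$. Let $u=\max\{1,|C|\}$ and $M=\max\{16,|D|\}$. One can find a witness for $(C,D)$, or establish that none exists, in time*
$$u^{\,8\log M/\log\log M}\cdot\mathrm{poly}(n,u,M).$$

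### *4.2. Combining the two methods*

The following algorithm is given only $n$ and the oracle. It does not need to know $m$, $k$, or $r$.

identify($f$):

1. Start with empty lists $C'$ and $D'$.
2. If (1) holds for $(C',D')$ with some $p\in\{2^{-1},\dots,2^{-(n+1)}\}$, obtain a witness from Lemma 2.
3. Otherwise apply Lemma 8, and halt if there is no witness.
4. Use the witness to find a new minterm or maxterm of $f$. Output it, add it to its list, and return to step 2.

**Theorem 9.** *Fix $r\ge2$ and $\varepsilon>0$. For the class $\mathcal C_r[m^{1-1/r-\varepsilon}]$, identification and conversion can be solved in incremental polynomial time. The degree of the polynomial is $O(1+1/\varepsilon)$.*

**Proof:** Every maxterm meets every minterm, so Lemma 8 applies in step 3. Correctness follows from Section 2.3. Steps 2 and 4 take time polynomial in $n+|C'|+|D'|$, so it remains to bound step 3.

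Let the reduced CNF of $f$ have $m$ clauses, and let $k$ be the largest number of occurrences of a variable in it. Our hypothesis gives
$$\sigma=m/k^{r/(r-1)}\ge m^{\varepsilon}.$$
Put $p^*=(2k)^{-1/(r-1)}$. Since $k\le2^n$, we have $2^{-(n+1)}\le p^*<1$. One of the values tried in step 2 thus satisfies $p^*/2<p\le p^*$.

If step 3 is reached, then (1) fails for this value, and Lemma 3 gives $|D'|\ge e^{\sigma/8}$. With $M=\max\{16,|D'|\}$, we obtain
$$m^\varepsilon\le8\ln|D'|\le8\log M\le(\log M)^{5/2}.$$
Since $|C'|\le m$, the first factor in Lemma 8 is at most $M^{20/\varepsilon}$. This is polynomial in the number of minterms already output.

For conversion, answer the queries by evaluating the input $C$, and start with $C'=C$. Every round except the last then yields a new minterm. □

Equivalence of a formula in this class to a given monotone DNF $D$ can now be tested in polynomial time. Reduce $D$, run the conversion until it halts or has produced more than $|D|$ terms, and compare.

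The same algorithm covers the logarithmic read bound of Eiter et al. (2003), which refers to the length of the formula rather than to $m$. More generally, suppose that $k\le(\log N)^c$ and $N\ge16$. Theorem 5 gives $m\le(\log N)^{2c+1}$. Since $M\le N$ and $\log M/\log\log M$ increases for $M\ge16$, the first factor in Lemma 8 never exceeds $N^{16c+8}$. The total time is therefore polynomial in $N$.

## 5. The conversion problem at the threshold

Throughout this section $r\ge2$ is fixed. An identification algorithm also solves conversion, so the lower bounds apply to both problems.

### *5.1. By reduction from the unrestricted problem*

The formulas that limit Theorem 4 let us add many clauses to an instance while adding few minterms.

**Lemma 10.** *Let $C_0$ be a nonconstant reduced CNF formula with at most $K$ clauses, and let $j\ge1$. In time polynomial in $j$, $K$, and the length of $C_0$, one can construct a reduced CNF formula $C$ with these properties:*

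1. *Each clause has at least $r$ variables, and the number $m$ of clauses satisfies $jK^r\le m\le(j+1)K^r$.*
2. *Each variable occurs at most $(m/j)^{1-1/r}$ times.*
3. *$|\mathrm{dnf}(C)|=(|\mathrm{dnf}(C_0)|+r)\,r^j$, and $\mathrm{dnf}(C_0)$ can be recovered from $\mathrm{dnf}(C)$ in polynomial time.*

**Proof:** Add the same $r$ new variables $y_1,\dots,y_r$ to every clause of $C_0$. Then conjoin $j$ copies of $P(r,K)$ on disjoint new variables. The result is reduced and has the first property. No variable occurs more than $K^{r-1}$ times, and $K^r\le m/j$, which gives the second.

A minterm of $C$ consists of one minterm from each copy of $P(r,K)$, together with either a single $y_i$ or a minterm of $C_0$. This gives the count. To recover $\mathrm{dnf}(C_0)$, discard the terms that contain some $y_i$, erase the new variables from the rest, and remove duplicates. □

**Theorem 11.** *Conversion for $\mathcal C_r[(m/\log m)^{1-1/r}]$ can be solved in output polynomial time if and only if conversion for all monotone CNF formulas can.*

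**Proof:** Only one direction needs proof. Constant formulas are trivial, so let $C_0$ be nonconstant and reduced. Apply Lemma 10 with $K=\max\{2,|C_0|\}$ and $j=\lceil3r\log K\rceil$. As $j\ge6$,
$$\log m\le\log(j+1)+r\log K\le j/2+j/3<j.$$
Thus $C$ belongs to the stated class. Since $r^j$ is polynomial in $K$, both the input and the output grow only polynomially. □

### *5.2. By reduction from satisfiability*

We can afford more padding when $C_0$ is much smaller than its DNF. Hard instances of this shape come from the construction of Kobayashi, Kurita, and Wasa (2026); see also Mary (2026). The next lemma is their construction, stated for clauses of any length. We prove it in the appendix.

**Lemma 12.** *Let $\varphi$ be a CNF formula, not necessarily monotone, with $v$ variables and $w$ clauses. Let $q$ be the least power of two greater than $v+w$, and let $t\ge1$ be an integer with $2t^2\log q<v$. Put $K=q^{2t(t+1)}$. In time polynomial in $K$ and $2^{v/t}$, one can construct a nonconstant reduced monotone CNF $C_0$ and a reduced monotone DNF $D_0$ such that*
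$$|C_0|\le K,\qquad |D_0|\le q^2\,2^{v/t},$$
*and $\varphi$ is unsatisfiable if and only if $\mathrm{dnf}(C_0)=D_0$.*

**Theorem 13.**

1. *Under the Satisfiability Hypothesis, there is no constant $c$ for which conversion for $\mathcal C_r[m^{1-1/r}/(\log m)^c]$ takes output polynomial time.*
2. *Suppose that there is a single constant $b$ such that, for every $\varepsilon>0$, conversion for $\mathcal C_r[m^{1-1/r-\varepsilon}]$ takes time $O(N^b)$. Then for all $d$ and $\delta>0$, satisfiability of CNF formulas with $v$ variables and at most $v^d$ clauses, of any length, can be decided in time $O(2^{\delta v})$.*

**Proof:** Both parts use the same reduction. Given $\varphi$, apply Lemma 12, and then apply Lemma 10 with $j=\lceil v/t\rceil$. Since $r\ge2$, no variable of the resulting formula $C$ occurs more than $m^{1-1/r}/\sqrt j$ times. If $\varphi$ is unsatisfiable, then
$$|\mathrm{dnf}(C)|\le(q^2\,2^{v/t}+r)\,r^j.\tag{3}$$

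Run the assumed conversion algorithm on $C$, allowing it the time it may take on an output of size (3). If it does not finish, $\varphi$ is satisfiable. If it finishes, recover $\mathrm{dnf}(C_0)$ and compare it with $D_0$. Provided that $C$ belongs to the algorithm's class, this decides $\varphi$ in time
$$K^{O(1)}\,2^{O(v/t)}.\tag{4}$$
The constants in the exponents depend only on $r$ and on the degree of the algorithm's time bound. It remains to choose $t$. In each case we take $v$ large, since small instances can be solved directly.

For the first part, we may assume $c\ge1$. By adding unused variables, arrange that $v$ equals the length of the original formula, so that $w\le v$. Put
$$\gamma=\frac1{4c+2},\qquad t=\lceil v^\gamma\rceil.$$
The hypothesis of Lemma 12 holds, and both $\log K$ and $\log m$ are $O(v^{2\gamma}\log v)$. Also $j=\Theta(v^{1-\gamma})$ and $1-\gamma>4c\gamma$. Hence $\sqrt j\ge(\log m)^c$ for large $v$, so $C$ belongs to the class. The time (4) is $2^{O(v^{1-\gamma})}$, contrary to the Satisfiability Hypothesis.

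For the second part, let $t$ be a constant. Then $K$ and $m$ are polynomial in $v$, while $j\ge v/t$. So there is an $\varepsilon>0$, depending on $r$, $d$, and $t$, such that $\sqrt j\ge m^\varepsilon$ for large $v$. The constants in the exponents of (4) do not depend on $t$, because $b$ does not depend on $\varepsilon$. A sufficiently large $t$ therefore makes (4) at most $O(2^{\delta v})$. □

These results locate the threshold exponent. They do not determine the best degree in Theorem 9 as a function of $\varepsilon$, and they make no claim about polynomial delay.

## Appendix

**Proof of Lemma 8:** The algorithm is recursive. Each subproblem is a projection of the original pair, left unreduced. Projections preserve the property that every clause meets every term. Fix the integer $L=\lfloor\sqrt{\log M}\rfloor\ge2$ for the whole recursion.

Consider a current pair $(C,D)$. If $C$ has no clauses, it suffices to test the all-zero assignment. If $D$ has no terms, it suffices to test the all-one assignment. Call these cases *terminal*.

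Otherwise, choose a variable $x$ that lies in both a clause and a term. Let $\alpha$ be the fraction of clauses that contain $x$, and $\beta$ the fraction of terms that contain it. The projection $x\leftarrow0$ has $|C|$ clauses and $(1-\beta)|D|$ terms. The projection $x\leftarrow1$ has $(1-\alpha)|C|$ clauses and $|D|$ terms. Use the first of the following rules that applies.

(a) *If $\beta\le1/L$*, first search the projection $x\leftarrow0$. Suppose that it has no witness. Any witness $S$ then contains $x$, and $S\setminus\{x\}$ must falsify some clause $c$, so $S\cap c=\{x\}$. It is therefore enough to search, for each clause $c$ containing $x$, the projection that sets $x$ to 1 and the rest of $c$ to 0. Every term without $x$ meets the rest of $c$ and is deleted. Each of these subproblems thus has at most $\beta|D|$ terms.

(b) *If $\alpha\le1/L$*, first search the projection $x\leftarrow1$. Suppose that it has no witness. Any witness $S$ then omits $x$, and $S\cup\{x\}$ must contain some term $t$, so $t\setminus S=\{x\}$. For each term $t$ containing $x$, search the projection that sets $x$ to 0 and the rest of $t$ to 1. Every clause without $x$ is deleted, so each of these subproblems has at most $\alpha|C|$ clauses.

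(c) *Otherwise*, search both $x\leftarrow0$ and $x\leftarrow1$.

To count the calls, put
$$a=1+\frac{\log u}{\log L},\qquad b=1+\frac{\log M}{\log L},$$
and give a pair $(C,D)$ the weight $|C|^b|D|^a$. We claim that the children of a nonterminal call weigh no more in total than the call itself.

Under rule (a), the ratio of the two weights is at most
$$(1-\beta)^a+u\beta^a\le1-\beta+\beta uL^{-(a-1)}=1.$$
Under rule (b), it is at most
$$(1-\alpha)^b+M\alpha^b\le1-\alpha+\alpha ML^{-(b-1)}=1.$$
For rule (c), note that $(\ln L)^2/L\le4/e^2<\ln2$. Hence $b\ge L^2/\log L\ge L\ln L$, and the ratio is at most
$$(1-\beta)^a+(1-\alpha)^b\le1-1/L+e^{-b/L}\le1.$$
This proves the claim.

A nonterminal call has weight at least 1, and each level of recursion eliminates a variable. The number of nonterminal calls is therefore at most
$$n\,u^bM^a=n\,u\,M\,u^{2\log M/\log L}.$$
Each of them does polynomial work, including the work for its terminal children. Finally, $\lfloor y\rfloor\ge\sqrt y$ for $y\ge2$, so $\log L\ge\frac14\log\log M$. The stated bound follows. □

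**Proof of Lemma 12:** Divide the variables of $\varphi$ into $s=\lceil v/(t\log q)\rceil$ groups of $t\log q$ variables, filling the last group with unused variables. Then $2t<s\le v$. Identify the assignments to a group with the $q^t$ polynomials of degree less than $t$ over $\mathbb F_q$. Introduce a new variable $(i,g)$ for each group $i$ and each such polynomial $g$. The new variables with the same $i$ form a *block*.

We define $s+w$ sets of new variables, called *requirements*. Each block is a requirement. For each clause of $\varphi$, the set of all $(i,g)$ whose partial assignment satisfies that clause is also a requirement. As $s+w<q$, we can list the requirements, with repetitions, as $R_z$ for $z\in\mathbb F_q$. Let $H$ consist of the sets
$$R_z\cup\{(i,g):g(z)\ne y_i\},\qquad z\in\mathbb F_q,\quad y\in\mathbb F_q^s.$$
Then $|H|\le q^{s+1}\le q^2\,2^{v/t}$.

A set $T$ meets all the members of $H$ that belong to a given $z$ exactly when one of the following holds:

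- $T$ meets $R_z$.
- $T$ contains two variables of one block whose polynomials differ at $z$.

Either condition is clearly sufficient. If both fail, take $y_i$ to be the common value at $z$ of the polynomials that $T$ contains in block $i$, choosing arbitrarily if there are none. The resulting member of $H$ misses $T$.

Now let $T$ be a minimal transversal of $H$. Suppose that it contains two variables of one block. Their polynomials agree at no more than $t-1$ points. For each such point, at most two further members of $T$ establish one of the conditions above. By minimality, $|T|\le2t$.

Suppose instead that $T$ has at most one variable in each block. Then it meets every requirement, so it has exactly $s$ members and describes a satisfying assignment of $\varphi$. Conversely, each satisfying assignment gives a minimal transversal of this kind. Since $s>2t$, the formula $\varphi$ is unsatisfiable exactly when all minimal transversals of $H$ have at most $2t$ members.

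Let the clauses of $C_0$ be the minimal transversals of $H$ that have at most $2t$ members. They can be found by testing at most $(sq^t+1)^{2t}\le K$ sets. The formula $C_0$ is reduced. It is nonconstant, because the empty set is not a transversal, whereas two distinct constant polynomials in one block do form a transversal. Let the terms of $D_0$ be the inclusion-minimal members of $H$.

Taking minimal transversals is an involution on families in which no set contains another (Berge, 1989). Hence $\mathrm{dnf}(C_0)=D_0$ exactly when $C_0$ lists all minimal transversals of $H$, that is, exactly when $\varphi$ is unsatisfiable. □

## Notes

1. Measuring reads against a power of the number of variables gives no comparable threshold. For any fixed $\varepsilon>0$, adding one clause of polynomially many new variables makes a formula read-$n^\varepsilon$, and it enlarges the DNF only polynomially.

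## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*(4), 319–342.

Berge, C. (1989). *Hypergraphs: Combinatorics of Finite Sets*. North-Holland.

Bioch, J., & Ibaraki, T. (1995). Complexity of identification and dualization of positive Boolean functions. *Information and Computation*, *123*(1), 50–63.

Domingo, C., Mishra, N., & Pitt, L. (1999). Efficient read-restricted monotone CNF/DNF dualization by learning with membership queries. *Machine Learning*, *37*, 89–110.

Eiter, T., Gottlob, G., & Makino, K. (2003). New results on monotone dualization and generating hypergraph transversals. *SIAM Journal on Computing*, *32*(2), 514–537.

Elbassioni, K. (2008). On the complexity of monotone dualization and generating minimal hypergraph transversals. *Discrete Applied Mathematics*, *156*(11), 2109–2123.

Elbassioni, K., Hagen, M., & Rauf, I. (2008). Some fixed-parameter tractable classes of hypergraph duality and related problems. *Proceedings of the 3rd International Workshop on Parameterized and Exact Computation* (pp. 91–102).

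Fredman, M., & Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, *21*(3), 618–628.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, *56*, 13–20.

Kobayashi, Y., Kurita, K., & Wasa, K. (2026). An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473.

Makino, K. (2003). Efficient dualization of $O(\log n)$-term monotone disjunctive normal forms. *Discrete Applied Mathematics*, *126*, 305–312.

Mary, A. (2026). Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem. arXiv:2610.28012.

MIT Hardness Group (2026). ETH is dead, long live SH. arXiv:2611.02650.

*Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time* (2026). arXiv:2612.11633.

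Srinivasan, A. (1999). Improved approximation guarantees for packing and covering integer programs. *SIAM Journal on Computing*, *29*(2), 648–670.

Stearns, R. E., & Hunt, H. B., III (1990). Power indices and easier hard problems. *Mathematical Systems Theory*, *23*, 209–225.
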